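# Calibrated Influence: Removing the Bias of Newfluence on Test Sets in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution asks how the loss of a fitted model changes when one training point is deleted. Zou, Auddy, Kwon, Rahnama Rad and Maleki (2025a) proved that one Newton step, called Newfluence, predicts this change at a single test point with error $\tilde O(1/n)$ when the dimension is proportional to the sample size $n$.

We extend their theorem to test sets of any size $m$, including the population risk, and identify a bias of order $1/n$ that survives averaging over test points. In logistic ridge regression, for all penalty levels outside a discrete set, Newfluence is consistent exactly when $m=o(n)$. For $m$ of order $n$ or larger, it assigns the wrong sign to a positive fraction of the training points.

The bias is governed by one scalar shared by all training points. Calibrating this scalar on a single point gives an estimator with error $\tilde O\big(1/(n\sqrt{\min(m,n)})\big)$, uniformly over the training set. It computes all $n$ influences from three linear solves, in nearly linear time. The upper bounds require neither Gaussian features nor a correctly specified model.

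## 1. Introduction

### 1.1 Background and literature review

Influence scores are used to explain predictions and to decide which training examples to keep. Explanation concerns one test point, whereas data selection and valuation concern the average loss on a validation set. This paper studies both uses in high dimensions.

Given observations $z_j=(y_j,x_j)\in\mathbb R\times\mathbb R^p$, consider regularized empirical risk minimization (R-ERM):
$$\hat\beta=\arg\min_\beta L(\beta),\qquad L(\beta)=\sum_{j=1}^n\ell(y_j,x_j^\top\beta)+\lambda r(\beta).$$
Let $L_{/i}$ omit the $i$th observation, and let $\hat\beta_{/i}$ be its minimizer. Write $\mathbb E_0$ for the average over $m$ independent test points, or for the population expectation when $m=\infty$. The test loss and the true influence of $z_i$ are
$$F(\beta)=\mathbb E_0\,\ell(y,x^\top\beta),\qquad \mathcal I_i^{\rm True}=F(\hat\beta_{/i})-F(\hat\beta).$$

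Put $G=\nabla^2L(\hat\beta)$, $\psi_i=\dot\ell(y_i,x_i^\top\hat\beta)$, $d_i=\ddot\ell(y_i,x_i^\top\hat\beta)$ and $H_{ii}=d_ix_i^\top G^{-1}x_i$. Three approximations avoid refitting:
$$\mathcal I_i^{\rm IF}=\psi_i\,x_i^\top G^{-1}\nabla F(\hat\beta),\qquad \mathcal I_i^{\rm Res}=\frac{\mathcal I_i^{\rm IF}}{1-H_{ii}},\qquad \mathcal I_i^{\rm New}=F\Big(\hat\beta+\frac{\psi_iG^{-1}x_i}{1-H_{ii}}\Big)-F(\hat\beta).$$
These are the influence function (Hampel, 1974; Koh and Liang, 2017), its rescaled version (Rubinstein and Hopkins, 2025a; Zou et al., 2025a), and Newfluence. The one-step deletion formula goes back to Pregibon (1981).

For $m=1$, Gaussian features and $n/p\to\gamma\in(0,\infty)$, the main theorem of Zou et al. (2025a) states that, up to logarithmic factors,
$$|\mathcal I_i^{\rm New}-\mathcal I_i^{\rm True}|=O_P(n^{-1}),\qquad |\mathcal I_i^{\rm True}|=O_P(n^{-1/2}),\qquad \mathcal I_i^{\rm IF}=(1-H_{ii})\mathcal I_i^{\rm True}+O_P(n^{-1}).\tag{1}$$
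On a large test set the true influence shrinks to order $1/n$, and (1) no longer separates it from the error. This raises two questions.

$\mathcal Q_1$: Does the error of Newfluence also shrink as the test set grows?

$\mathcal Q_2$: Is there an estimator that is accurate for every $m$ and costs no more?

Earlier analyses mostly concern other targets. Approximate leave-one-out theory controls the prediction at the deleted point (Rahnama Rad and Maleki, 2020; Bellec, 2025; Lin et al., 2026). Zou et al. (2025b) bound the parameter error of repeated Newton steps, each with a new Hessian. Rubinstein and Hopkins (2025b) give matching bounds on the parameter error in logistic regression with $p\ll\sqrt n$. Tong et al. (2026) show that the Newton step within TRAK contributes negligible error at a single test point. Cui (2026) finds the limiting distribution of $\|\hat\beta_{/i}-\hat\beta\|^2$ and also considers influence on the test error. Higher-order expansions in the data weights appear in Giordano et al. (2019) and Basu et al. (2020), and Nobel et al. (2024) speed up approximate leave-one-out by randomization. To our knowledge, neither the bias found here nor its correction has been established before.

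We answer $\mathcal Q_1$ negatively and $\mathcal Q_2$ positively. The table lists the guarantees up to logarithms, with standard matrix multiplication.

| Estimator | Error, uniformly in $i$ | Cost for all $n$ points |
|---|---|---|
| Newfluence | $n^{-1}$, sharp for every $m$ | $n^2(n+m)$ |
| Calibrated influence $\mathcal I^{\rm Cal}$ | $n^{-1}\min(m,n)^{-1/2}$ | $n(n+m)$ |
| $k$ fixed-Hessian steps $\mathcal I^{(k)}$ | $n^{-(k+1)/2}$ | $n^2(n+m)$ |

Our proofs build on the leave-one-out method of El Karoui (2013). The concentration of the leverage factors is known in related settings (El Karoui, 2013; Sur and Candès, 2019; Bellec, 2025). The new step is to show that the second-order term also concentrates, around a quantity that does not depend on the deleted point.

### 1.2 Notations

Dots denote derivatives of $\ell(y,u)$ in $u$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $U_i\lesssim b_i$, or $U_i=\tilde O(b_i)$, if for some constant $C$,
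$$\mathbb P\big(\|U_i\|\le(\log n)^Cb_i\text{ for all }i\le n\big)\to1 .$$
Thus these bounds are always uniform over the training set. "With high probability" means with probability tending to one. The sequence $m=m_n\in\{1,2,\dots,\infty\}$ is arbitrary, and
$$N=\min(m,n),\qquad \varepsilon_n=\frac1{n\sqrt N}.$$

## 2. Theoretical results

### 2.1 Calibrated influence for high-dimensional R-ERM

It is convenient to treat loss and penalty together. For a separable penalty $r(\beta)=\sum_kr_k(\beta_k)$, write
$$L(\beta)=\sum_{j=1}^{n+p}f_j(x_j^\top\beta),$$
where $f_j=\ell(y_j,\cdot)$ for $j\le n$, $f_{n+k}=\lambda r_k$, and $x_{n+k}$ is the $k$th coordinate vector. With $\Sigma=\mathbb E\,x_1x_1^\top$, define
$$\kappa=\operatorname{tr}(\Sigma G^{-1}),\qquad M=G^{-1}\Sigma G^{-1},\qquad T[Q]=\sum_{j=1}^{n+p}f_j'''(x_j^\top\hat\beta)\,(x_j^\top Qx_j)\,x_j,$$
$$w=-\tfrac12G^{-1}T[M],\qquad A=\tfrac12\operatorname{tr}\big(\nabla^2F(\hat\beta)M\big),\qquad B=\nabla F(\hat\beta)^\top w .$$
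None of these depends on $i$. We will prove that
$$\mathcal I_i^{\rm True}=(1+\kappa d_i)\,\mathcal I_i^{\rm IF}+(A+B)\,\psi_i^2+\tilde O(\varepsilon_n).\tag{2}$$
The term $A$ comes from the curvature of the test loss, and Newfluence captures it. The term $B$ comes from the change of the training Hessian along the deletion, and Newfluence misses it.

Only two numbers in (2) are unknown, $\kappa$ and $A+B$. Both can be read off from one accurately computed deletion. Let $G_{/i}=G-d_ix_ix_i^\top$, and run the classical chord iteration (Kelley, 1995):
$$\beta_i^{(0)}=\hat\beta,\qquad \beta_i^{(k+1)}=\beta_i^{(k)}-G_{/i}^{-1}\nabla L_{/i}(\beta_i^{(k)}),\qquad \mathcal I_i^{(k)}=F(\beta_i^{(k)})-F(\hat\beta).$$
Its first step gives $\mathcal I_i^{(1)}=\mathcal I_i^{\rm New}$. Put $\kappa_i=x_i^\top G_{/i}^{-1}x_i$, and let $\star$ be an index maximizing $|\psi_i|$. The **calibrated influence** is
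$$\mathcal I_i^{\rm Cal}=(1+\kappa_\star d_i)\,\mathcal I_i^{\rm IF}+\frac{\psi_i^2}{\psi_\star^2}\Big(\mathcal I_\star^{(2)}-\mathcal I_\star^{\rm Res}\Big).\tag{3}$$
If $\psi_\star=0$, all true influences vanish and we set $\mathcal I_i^{\rm Cal}=0$.

Formula (3) needs no refit, no third derivatives, no knowledge of $\Sigma$, and only one leverage score. Its cost is derived in Appendix A.

### 2.2 Main theoretical results

Training and test points are i.i.d., $\lambda>0$ is fixed, and $n/p\to\gamma\in(0,\infty)$. No model for $y$ given $x$ is assumed.

**Assumption A1.** The penalty $r$ is separable, and $r(0)=O(n)$.

**Assumption A2.** The functions $\ell(y,\cdot)$ and $r$ are nonnegative and twice differentiable.

**Assumption A3.** Each $\ell(y,\cdot)$ is convex, and $r$ is $\nu$-strongly convex for a constant $\nu>0$.

**Assumption A4.** For constants $C,\alpha>0$, the functions $\ell,|\dot\ell|,|\dddot\ell|$ are at most $C(1+|y|^\alpha+|u|^\alpha)$. The $r_k''$ have a common polylogarithmic Lipschitz constant.

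**Assumption B1.** There is a constant $C$ such that, for all deterministic $u\in\mathbb R^p$, $Q\in\mathbb R^{p\times p}$ and $t\ge1$,
$$\mathbb P\Big(|x_1^\top u|>C\sqrt{t/p}\,\|u\|\Big)\le Ce^{-t},\qquad \mathbb P\Big(|x_1^\top Qx_1-\operatorname{tr}\Sigma Q|>\frac{Ct}{p}\|Q\|_F\Big)\le Ce^{-t}.$$

**Assumption B2.** We have $\mathbb P(|y_1|>C_y(n))=o(1/n)$ for a polylogarithmic $C_y(n)$. If $m>n$, then $\mathbb E|y_1|^{4\alpha}$ is also at most polylogarithmic.

Assumption B1 implies $\|\Sigma\|=O(1/p)$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it holds whenever $\|\Sigma\|=O(1/p)$ and $x_1=\Sigma^{1/2}g$, with $g$ having independent, standardized, uniformly sub-Gaussian entries.

For $m=1$, these are the assumptions of Zou et al. (2025a) with Gaussianity relaxed. The normalization of $r(0)$ supplies the bound on $\|\hat\beta_{/i}\|$ that their proof also uses. To identify the bias we need one more derivative.

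**Assumption A5.** The fourth derivative of $\ell(y,\cdot)$ satisfies the growth bound in A4. The $r_k'''$ exist and have a common polylogarithmic Lipschitz constant.

**Theorem 2.1.** *Under A1–A4, B1 and B2, the following hold for every sequence $m$.*

1. *$\mathcal I_i^{\rm True}=\tilde O(1/\sqrt{nN})$.*
2. *For each fixed $k\ge1$, $\mathcal I_i^{(k)}-\mathcal I_i^{\rm True}=\tilde O(n^{-(k+1)/2})$. Both $\mathcal I_i^{\rm Res}$ and $\mathcal I_i^{\rm Cal}$ are within $\tilde O(1/n)$ of $\mathcal I_i^{\rm True}$.*

*If A5 also holds, then:*

3. *$A,B=\tilde O(1/n)$, and*
$$\mathcal I_i^{\rm New}=\mathcal I_i^{\rm True}-B\psi_i^2+\tilde O(\varepsilon_n),\qquad \frac{\mathcal I_i^{\rm IF}}{1-H_{ii}}=\mathcal I_i^{\rm True}-(A+B)\psi_i^2+\tilde O(\varepsilon_n).$$
4. *$\mathcal I_i^{\rm Cal}=\mathcal I_i^{\rm True}+\tilde O(\varepsilon_n)$.*

The proof is in Appendix B.

**Remark 2.2.** Parts 1 and 2 with $m=k=1$ recover all three statements in (1). As $m$ grows, Parts 1, 3 and 4 gain a factor $\sqrt N$ over the corresponding bounds in (1). For $m\ge n$, the error of the calibrated influence is $\tilde O(n^{-3/2})$.

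**Remark 2.3.** For every $m$, the error in Part 4 is $n^{-1/2}$ times the scale in Part 1. The calibrated influence therefore keeps, on any test set, the relative accuracy that Newfluence has at one test point.

## 3. Sharpness in logistic ridge regression

Theorem 2.1 leaves open whether $B$ is really of order $1/n$. We settle this in the model simulated by Zou et al. (2025a), up to scaling and with the signal strength held fixed. Let $\operatorname{sig}(u)=1/(1+e^{-u})$ and $\rho>0$, and take
$$x\sim\mathcal N(0,I_p/p),\qquad y\in\{\pm1\},\qquad \mathbb P(y=1\mid x)=\operatorname{sig}(x^\top\beta^*),\qquad \|\beta^*\|^2=\rho^2p,$$
with $\ell(y,u)=\log(1+e^{-yu})$ and $r(\beta)=\|\beta\|^2/2$. All the assumptions above hold.

**Theorem 3.1.** *For all $\gamma,\rho>0$ there is a set $\Lambda\subset(0,\infty)$, with finitely many points in $[\lambda_0,\infty)$ for each $\lambda_0>0$, such that the following hold for $\lambda\notin\Lambda$ and any fixed $i$.*

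1. *There is $c>0$ such that, for every sequence $m$,*
$$\liminf_n\mathbb P\big(|\mathcal I_i^{\rm New}-\mathcal I_i^{\rm True}|\ge c/n\big)\ge c.$$
2. *If $m/n\to0$, then $\mathcal I_i^{\rm New}/\mathcal I_i^{\rm True}\to1$ in probability. If $\liminf m/n>0$, then*
$$\liminf_n\mathbb P\big(\mathcal I_i^{\rm New}\,\mathcal I_i^{\rm True}<0\big)>0.$$
*Both statements also hold for $\mathcal I_i^{\rm Res}$.*
3. *For every sequence $m$, $\mathcal I_i^{\rm Cal}/\mathcal I_i^{\rm True}=1+O_P\big((\log n)^C/\sqrt n\big)$ for some constant $C$.*

The proof is in Appendix C.

**Remark 3.2.** By exchangeability, the probability in Part 2 is the expected fraction of training points that receive the wrong sign. The classical influence function has the same sign as $\mathcal I^{\rm Res}$, so it fails too. For $\mathcal I^{\rm Cal}$ this fraction tends to zero.

## 4. Concluding Remarks

Averaging over a test set reduces the true influence but leaves part of the Newton error unchanged. Because that part is a common multiple of $\psi_i^2$, one accurate deletion is enough to remove it.

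Our results concern smooth, strongly convex objectives. We do not evaluate the fraction of sign errors numerically, and we do not determine whether $\Lambda$ is empty.

## Appendix A. Computing the calibrated influence

The Sherman–Morrison formula gives
$$G_{/i}^{-1}=G^{-1}+\frac{d_iG^{-1}x_ix_i^\top G^{-1}}{1-H_{ii}},\qquad G_{/i}^{-1}x_i=\frac{G^{-1}x_i}{1-H_{ii}},\qquad \frac1{1-H_{ii}}=1+\kappa_id_i.\tag{4}$$
Since $\nabla L_{/i}(\hat\beta)=-\psi_ix_i$, the first chord step is $\eta_i=\psi_iG_{/i}^{-1}x_i$. Hence $\mathcal I_i^{(1)}=\mathcal I_i^{\rm New}$ and $\mathcal I_i^{\rm Res}=\nabla F(\hat\beta)^\top\eta_i$.

By (4), evaluating (3) for all $i$ requires applying $G^{-1}$ to three vectors:
$$\nabla F(\hat\beta),\qquad x_\star,\qquad \nabla L_{/\star}(\beta_\star^{(1)}).$$
For finite $m$, the remaining work is $O((n+m)p)$.

Let $X$ be the $n\times p$ design matrix. After preconditioning by the diagonal matrix $\lambda\nabla^2r(\hat\beta)$, the condition number of $G$ is at most $1+\|X\|^2\max_jd_j/(\lambda\nu)$. This is $\tilde O(1)$ by Appendix B. Conjugate gradients therefore reach any inverse-polynomial accuracy in $\tilde O(np)$ operations.

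Computing $\mathcal I_i^{(k)}$ for all $i$ takes one inversion of $G$ and $O(k)$ matrix products.

## Appendix B. Proof of Theorem 2.1

### B.1 Preliminary estimates

Put $\mu=\lambda\nu$. All training objectives are $\mu$-strongly convex. Define
$$\delta_i=\hat\beta_{/i}-\hat\beta,\qquad K_i=\nabla^2L_{/i}(\hat\beta_{/i})^{-1},\qquad q_i=K_ix_i,\qquad v_i=K_i\nabla F(\hat\beta_{/i}),$$
and $\|u\|_{(i)}=\max_{j\ne i}|x_j^\top u|$. In this appendix $j$ ranges over $1,\dots,n+p$ unless stated otherwise.

By Lemma D.1, the matrix with rows $x_j^\top$ has bounded norm with high probability. So $\|u\|_{(i)}\lesssim\|u\|$, and for all coefficient vectors $c$ and matrices $Q$,
$$\begin{aligned}&\Big\|\sum_jc_jx_j\Big\|+\Big\|\sum_jc_jx_jx_j^\top\Big\|_F\lesssim\|c\|,\qquad \Big\|\sum_jc_jx_jx_j^\top\Big\|\lesssim\|c\|_\infty,\\&\sum_j(x_j^\top Qx_j)^2\lesssim\|Q\|_F^2.\end{aligned}\tag{5}$$
By B1 and a union bound, polynomially many pairs $(u,Q)$, each independent of the corresponding $z_i$, satisfy
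$$x_i^\top u\lesssim n^{-1/2}\|u\|,\qquad x_i^\top Qx_i-\operatorname{tr}\Sigma Q\lesssim n^{-1}\|Q\|_F.\tag{6}$$

Next we bound the fitted values. Strong convexity and B2 give $\frac\mu2\|\hat\beta_{/i}\|^2\le L_{/i}(0)\lesssim n$, so $x_i^\top\hat\beta_{/i}\lesssim1$ by (6). Since $\nabla L(\hat\beta_{/i})=\dot\ell(y_i,x_i^\top\hat\beta_{/i})x_i$, strong convexity also gives $\|\delta_i\|\lesssim1$. Therefore $x_i^\top\hat\beta\lesssim1$.

Taylor's formula for $\dot\ell(y,u+1)-\dot\ell(y,u)$ shows that $\ddot\ell$ obeys the growth bound in A4. Thus $\psi_i,d_i\lesssim1$. Moreover, on any ball of polylogarithmic radius around $\hat\beta$, the $f_j''$ are $\tilde O(1)$-Lipschitz at the arguments $x_j^\top\beta$. Under A5, the $f_j'''$ are $\tilde O(1)$-bounded and $\tilde O(1)$-Lipschitz there. All expansions below take place in such a ball.

**Lemma B.1.** *Under A1–A4, B1 and B2:*

*(a) $\|q_i\|_{(i)}$, $\|\delta_i-\psi_iq_i\|$ and $\|\delta_i\|_{(i)}$ are $\tilde O(n^{-1/2})$.*

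*(b) $\|G_{/i}-K_i^{-1}\|$, $\|G_{/i}^{-1}-K_i\|$ and $|\kappa_i-\kappa|$ are $\tilde O(n^{-1/2})$, and $\|G^{-1}-K_i\|_F\lesssim1$.*

*(c) $\|\beta_i^{(k)}-\hat\beta_{/i}\|\lesssim n^{-k/2}$ for each fixed $k\ge0$.*

*Proof.* (a) For $j\ne i$, the vector $K_ix_j$ is independent of $z_i$, so (6) bounds $\|q_i\|_{(i)}$. Taylor expansion at $\hat\beta_{/i}$ gives
$$\nabla L_{/i}(\hat\beta_{/i}-\psi_iq_i)=-\psi_ix_i+\sum_{j\ne i}c_jx_j,\qquad |c_j|\lesssim(x_j^\top q_i)^2\lesssim n^{-1}.$$
By (5), this is within $\tilde O(n^{-1/2})$ of $\nabla L_{/i}(\hat\beta)=-\psi_ix_i$. Strong convexity gives the second bound, and the third follows from the first two.

(b) The coefficients of $x_jx_j^\top$ in $G_{/i}-K_i^{-1}$ are $\tilde O(\|\delta_i\|_{(i)})$. This gives the first bound by (5), and the second by the resolvent identity. The identity
$$G^{-1}-K_i=-G^{-1}\big(d_ix_ix_i^\top+G_{/i}-K_i^{-1}\big)K_i\tag{7}$$
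gives the Frobenius bound. Finally, (6) yields $\kappa_i=\operatorname{tr}\Sigma K_i+\tilde O(n^{-1/2})$, and
$$|\operatorname{tr}\Sigma K_i-\kappa|\le\|\Sigma\|_F\|K_i-G^{-1}\|_F\lesssim n^{-1/2}.$$

(c) Let $e_k=\beta_i^{(k)}-\hat\beta_{/i}$, and let $\bar G_k$ be the average Hessian of $L_{/i}$ on the segment from $\hat\beta_{/i}$ to $\beta_i^{(k)}$. Then
$$e_{k+1}=G_{/i}^{-1}(G_{/i}-\bar G_k)e_k .$$
Every $\beta$ on the segment has $\|\beta-\hat\beta\|_{(i)}\lesssim n^{-1/2}$. This follows from (a) when $k=0$, and from (a) and the induction hypothesis when $k\ge1$. So (5) gives $\|e_{k+1}\|\lesssim n^{-1/2}\|e_k\|$, while $\|e_0\|\lesssim1$. ∎

All vector remainders below depend on the training data only. Lemma D.2(a) therefore applies to them when we expand $F$.

### B.2 Proof of Part 1

Lemmas B.1(a) and D.2(a) give
$$\mathcal I_i^{\rm True}=\nabla F(\hat\beta_{/i})^\top\delta_i+\tilde O(1/n)=\psi_ix_i^\top v_i+\tilde O(1/n).$$
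The vector $v_i$ is independent of $z_i$, and $\|v_i\|\lesssim N^{-1/2}$ by Lemma D.2(b). Now apply (6). ∎

### B.3 Proof of Part 2

The bound for $\mathcal I^{(k)}$ follows from Lemmas B.1(c) and D.2(a).

Since $\|\eta_i\|\lesssim1$, Lemma D.2(a) gives $\mathcal I_i^{\rm New}=\mathcal I_i^{\rm Res}+\tilde O(1/n)$. This proves the claim for $\mathcal I^{\rm Res}$. Together with Part 1, it shows that $\mathcal I_i^{\rm IF}\lesssim(nN)^{-1/2}$. By (4) and Lemma B.1(b),
$$(1+\kappa_\star d_i)\,\mathcal I_i^{\rm IF}=\mathcal I_i^{\rm Res}+\tilde O(\varepsilon_n),\tag{8}$$
and the same holds with $\kappa$ in place of $\kappa_\star$.

Our bounds are uniform in $i$, so they hold at the random index $\star$. Hence the last term in (3) is $\tilde O(1/n)$, because $\psi_i^2\le\psi_\star^2$. ∎

### B.4 Proof of Part 3

Define the leave-one-out quantities
$$T_i[Q]=\sum_{j\ne i}f_j'''(x_j^\top\hat\beta_{/i})(x_j^\top Qx_j)x_j,\qquad M_i=K_i\Sigma K_i,\qquad w_i=-\tfrac12K_iT_i[M_i],$$
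which are independent of $z_i$. Also put $s_i=-\frac12K_iT_i[q_iq_i^\top]$.

We have $\|M\|,\|M_i\|\lesssim1/n$. By (5) and Lemma B.1(a), the vectors $T[M]$, $T_i[M_i]$ and $T_i[q_iq_i^\top]$ are $\tilde O(n^{-1/2})$. In particular $\|w\|\lesssim n^{-1/2}$, and Lemma D.2(a),(c) give $A,B\lesssim1/n$.

**Step 1: second-order expansion of the deletion.** Start from $\psi_ix_i=\nabla L_{/i}(\hat\beta_{/i})-\nabla L_{/i}(\hat\beta)$ and expand at each endpoint:
$$\psi_ix_i=G_{/i}\delta_i+\tfrac12T_i[\delta_i\delta_i^\top]+\tilde O(1/n)=K_i^{-1}\delta_i-\tfrac12T_i[\delta_i\delta_i^\top]+\tilde O(1/n).$$
In both cases the remainder is $\sum_{j\neq i}c_jx_j$ with $|c_j|\lesssim|x_j^\top\delta_i|^3\lesssim n^{-3/2}$, so (5) applies. Also,
$$\big\|T_i[\delta_i\delta_i^\top]-\psi_i^2T_i[q_iq_i^\top]\big\|\lesssim\|\delta_i-\psi_iq_i\|\,\|\delta_i+\psi_iq_i\|_{(i)}\lesssim1/n.$$
Solving for $\delta_i$ and using Lemma B.1(b), we obtain
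$$\delta_i=\eta_i+\psi_i^2s_i+\tilde O(1/n)=\psi_iq_i-\psi_i^2s_i+\tilde O(1/n).\tag{9}$$

**Step 2: removing the dependence on $i$.** We claim that
$$\|M_i-M\|_F\lesssim1/n,\qquad \|w_i-w\|\lesssim1/n.\tag{10}$$
The first bound follows from Lemma B.1(b) and $\|\Sigma\|=O(1/n)$.

For the second, split $T[M]-T_i[M_i]$ into three terms:

- the $i$th summand of $T[M]$, of norm $\tilde O(\|M\|)$;
- the change in the coefficients $f_j'''$, of norm $\tilde O(\|\delta_i\|\|M\|)$ by (5);
- the term $T_i[M-M_i]$, of norm $\tilde O(\|M-M_i\|_F)$ by (5).

Each is $\tilde O(1/n)$. Finally, $u=T_i[M_i]$ is independent of $z_i$, so (7) and (6) give
$$\|(G^{-1}-K_i)u\|\lesssim|x_i^\top K_iu|+n^{-1/2}\|u\|\lesssim1/n .$$
This proves (10).

**Step 3: concentration.** We have $\nabla F(\hat\beta_{/i})^\top s_i=x_i^\top Q_ix_i$, where
$$Q_i=-\tfrac12K_i\Big(\sum_{j\ne i}f_j'''(x_j^\top\hat\beta_{/i})(x_j^\top v_i)\,x_jx_j^\top\Big)K_i .$$
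This matrix is independent of $z_i$. By (5), $\|Q_i\|_F\lesssim\|v_i\|\lesssim N^{-1/2}$. Moreover, (10) and Lemma D.2(a) give
$$\operatorname{tr}\Sigma Q_i=\nabla F(\hat\beta_{/i})^\top w_i=\nabla F(\hat\beta_{/i})^\top w+\tilde O(n^{-3/2})=B+\tilde O(n^{-3/2}).$$

Similarly, $Q_i'=\frac12K_i\nabla^2F(\hat\beta_{/i})K_i$ is independent of $z_i$, and $\|Q_i'\|_F\lesssim N^{-1/2}$. By (10) and Lemma D.2(b),(c),
$$\operatorname{tr}\Sigma Q_i'=\tfrac12\operatorname{tr}\big(\nabla^2F(\hat\beta_{/i})M_i\big)=A+\tilde O(\varepsilon_n).$$
Applying (6) to both matrices yields
$$\nabla F(\hat\beta_{/i})^\top s_i=B+\tilde O(\varepsilon_n),\qquad \tfrac12\,q_i^\top\nabla^2F(\hat\beta_{/i})\,q_i=A+\tilde O(\varepsilon_n).\tag{11}$$

**Step 4: expansion of the test loss.** Both $\eta_i$ and $\delta_i$ equal $\psi_iq_i+\tilde O(n^{-1/2})$. Taylor's formula, (9) and Lemma D.2(a) give
$$\begin{aligned}
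\mathcal I_i^{\rm True}-\mathcal I_i^{\rm New}&=\psi_i^2\,\nabla F(\hat\beta_{/i})^\top s_i+\tilde O(n^{-3/2}),\\
\mathcal I_i^{\rm New}-\mathcal I_i^{\rm Res}&=\tfrac12\psi_i^2\,q_i^\top\nabla^2F(\hat\beta_{/i})\,q_i+\tilde O(n^{-3/2}).
\end{aligned}$$
Since $n^{-3/2}\le\varepsilon_n$, Part 3 follows from (11). ∎

For later use, expand $F(\hat\beta)$ at $\hat\beta_{/i}$ and insert the second form in (9). With (11), this gives
$$\mathcal I_i^{\rm True}=\psi_ix_i^\top v_i-(A+B)\psi_i^2+\tilde O(\varepsilon_n).\tag{12}$$

### B.5 Proof of Part 4

Parts 2 and 3, at the index $\star$, give
$$\mathcal I_\star^{(2)}-\mathcal I_\star^{\rm Res}=(A+B)\psi_\star^2+\tilde O(\varepsilon_n).$$
Multiply by $\psi_i^2/\psi_\star^2\le1$, add (8), and compare with Part 3 at the index $i$. ∎

## Appendix C. Proof of Theorem 3.1

We show that $pB$ converges to an analytic function of $\lambda$ that is nonzero for large $\lambda$, and then deduce the theorem.

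Put $\phi(u)=\log(1+e^{-u})$ and $\theta=\beta^*/\rho$. Replace every $x$ by $yx$, so that the loss becomes $\phi(x^\top\beta)$. This changes neither the influences nor $\Sigma=I/p$, and B1 still holds. In this appendix $j$ ranges over $1,\dots,n$.

The new $x$ has density $2\operatorname{sig}(\rho x^\top\theta)$ with respect to $\mathcal N(0,I/p)$. The variable $V=x^\top\theta$ has Gaussian tails, $\mathbb EV>0$ and $\mathbb EV^2=1$. For fixed $\beta$, let
$$a=\theta^\top\beta/p,\qquad \sigma^2=\|\beta\|^2/p-a^2 .$$
Then $(x^\top\theta,x^\top\beta)$ has the law of $(V,aV+\sigma Z)$, where $Z$ is an independent standard normal variable. For $m=\infty$, Gaussian integration by parts gives
$$\begin{gathered}p\nabla F(\beta)=c_1\beta-c_2\theta,\\ c_1=\mathbb E\phi''(aV+\sigma Z),\qquad c_2=-\rho\,\mathbb E\big[\phi'(aV+\sigma Z)\operatorname{sig}(-\rho V)\big].\end{gathered}\tag{13}$$

We record some bounds without logarithmic factors. All fits have norm $O(\sqrt p)$ deterministically. With high probability $\|X\|=O(1)$, and hence $\|w\|=O(n^{-1/2})$. Since $A\le\|M\|\,\mathbb E_0\|x\|^2$ and $|B|\le\mathbb E_0|x^\top w|$, we have $A,B=O_P(1/n)$ for every $m$.

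### C.1 The limit of the bias

Add a tilt $-h\theta^\top\beta$ to $L$. After completing the square, Appendix B applies for each fixed $(\lambda,h)$. Let $\operatorname{prox}_k$ be the inverse of $u\mapsto u+k\phi'(u)$.

The equations in the next lemma are a tilted form of a known system (Sur and Candès, 2019; Salehi et al., 2019). The saddle-point argument for uniqueness is as in Taheri et al. (2020). We include a proof because we need the tilt and the analytic dependence.

**Lemma C.1.** *For $\lambda>0$ and $h\in\mathbb R$, the triple $(a(\hat\beta),\sigma(\hat\beta),\kappa)$ converges in probability to the unique solution $(\bar a,\bar\sigma,\bar\kappa)\in\mathbb R\times(0,\infty)^2$ of*
$$\lambda\bar a-h+\gamma\,\mathbb E[V\phi'(U)]=0,\qquad \lambda\bar\kappa+\gamma\,\mathbb E\frac{\bar\kappa\phi''(U)}{1+\bar\kappa\phi''(U)}=1,\qquad \bar\sigma^2=\gamma\bar\kappa^2\,\mathbb E\phi'(U)^2,\tag{14}$$
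*where $U=\operatorname{prox}_{\bar\kappa}(\bar aV+\bar\sigma Z)$. The solution is real-analytic in $(\lambda,h)$. For continuous $g$ of at most linear growth,*
$$\frac1n\sum_jg(x_j^\top\theta,x_j^\top\hat\beta)\to\mathbb E\,g(V,U)\quad\text{in probability}.$$

*Proof.* Put $V_j=x_j^\top\theta$ and $\omega_j=x_j^\top\hat\beta_{/j}$. Lemma B.1 gives $x_j^\top\delta_j=\kappa\psi_j+\tilde O(n^{-1/2})$, so
$$x_j^\top\hat\beta=\operatorname{prox}_\kappa(\omega_j)+\tilde O(n^{-1/2}).\tag{15}$$

*Averages.* For bounded Lipschitz $g$, let $\bar g(\beta)=\mathbb E_x\,g(x^\top\theta,x^\top\beta)$ and $\Delta_j=g(V_j,\omega_j)-\bar g(\hat\beta_{/j})$. For $l\ne j$, replace $\hat\beta_{/j}$ by the fit that omits both $j$ and $l$. The two fits differ by at most $\|x_l\|/\lambda$ and are independent of $x_j$, so $\Delta_j$ changes by $O(n^{-1/2})$ in $L^2$. After the same replacement in $\Delta_l$, the two variables are conditionally independent and centered. Hence $\mathbb E\Delta_j\Delta_l=O(n^{-1/2})$.

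Since $\bar g(\hat\beta_{/j})-\bar g(\hat\beta)\lesssim n^{-1/2}$, we get $n^{-1}\sum_jg(V_j,\omega_j)-\bar g(\hat\beta)\to0$. The second moments of $V_j$ and $\omega_j$ are bounded. Truncation and a finite net therefore extend this to the functions $g(v,\operatorname{prox}_k(\omega))$, uniformly over $k\in[0,1/\lambda]$, for continuous $g$ of linear growth.

*Equations.* Apply this and (15) to the identities
$$\theta^\top\nabla L(\hat\beta)=0,\qquad \lambda\operatorname{tr}G^{-1}+\sum_jH_{jj}=p,\qquad \hat\beta^\top\nabla L(\hat\beta)=0,$$
using $H_{jj}=\kappa_jd_j/(1+\kappa_jd_j)$. Up to $o_P(1)$, the random triple solves the first two equations in (14) and
$$\lambda(\bar a^2+\bar\sigma^2)-h\bar a+\gamma\,\mathbb E[U\phi'(U)]=0.\tag{16}$$
It lies in a fixed compact set on which these equations are continuous. So exact solutions exist, and the triple approaches the solution set.

At a solution, the second equation forces $\bar\kappa>0$. Substitute $U=\bar aV+\bar\sigma Z-\bar\kappa\phi'(U)$ in (16), and use
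$$\mathbb E[Z\phi'(U)]=\bar\sigma\,\mathbb E\frac{\phi''(U)}{1+\bar\kappa\phi''(U)}.$$
Given the first two equations, (16) becomes the third equation in (14). In particular $\bar\sigma>0$.

*Uniqueness and analyticity.* With $b=\sigma/k$, solutions $(a,\sigma,k)$ of (14) correspond to critical points, on $\mathbb R\times(0,\infty)^2$, of
$$\Psi(a,\sigma,b)=\gamma\,\mathbb E\min_u\Big\{\phi(u)+\frac b{2\sigma}(u-aV-\sigma Z)^2\Big\}-\frac{\sigma b}2+\frac\lambda2(a^2+\sigma^2)-ha .$$
The expression in braces is jointly convex in $(u,a,\sigma)$, so $\Psi$ is strongly convex in $(a,\sigma)$. Also $\partial_b^2\Psi<0$, because $|\operatorname{prox}_k(\omega)-\omega|$ has the positive $k$-derivative $|\phi'|/(1+k\phi'')$.

Every critical point is thus a strict global saddle point. It is unique, and its Hessian is nonsingular. By Lemma D.3, $\Psi$ is analytic, and the analytic implicit function theorem completes the proof. ∎

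From now on $h=0$ except in derivatives, and $c_1,c_2$ are evaluated at $(\bar a,\bar\sigma)$. Let $g_k=\phi''/(1+k\phi'')$, so that $g_k'=\phi'''/(1+k\phi'')^2$. Define
$$\mathfrak d=-(c_1\partial_\lambda+c_2\partial_h)\big|_{h=0},\qquad D=\gamma\,\big(\mathfrak d\,\mathbb E g_k(U)\big)\big|_{k=\bar\kappa},\qquad J=\bar\sigma^2\,\mathfrak d\bar a-\bar a\bar\sigma\,\mathfrak d\bar\sigma .$$
By Lemmas C.1 and D.3, the functions $c_1$, $D$ and $J$ are analytic in $\lambda\in(0,\infty)$.

**Lemma C.2.** *Let $m=\infty$, $v=G^{-1}\nabla F(\hat\beta)$ and $\zeta=\big(\|\hat\beta\|^2\theta-(\theta^\top\hat\beta)\hat\beta\big)/p$. For some constant $\chi>0$, in probability,*
$$\sum_jg_{\bar\kappa}'(x_j^\top\hat\beta)\,x_j^\top v\to D,\qquad \zeta^\top v\to J,\qquad pA\to\bar A:=\frac{\chi c_1}2,\qquad pB\to\bar B:=-\frac{\chi D}2 .$$

*Proof.* We first bound a fourth moment. Equation (12) and Part 3 of Theorem 2.1 give
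$$\psi_j(1+\kappa_jd_j)\,x_j^\top v=\psi_jx_j^\top v_j-2(A+B)\psi_j^2+\tilde O(n^{-3/2}).$$
By (15), $\max_j|x_j^\top\hat\beta|=O_P(\sqrt{\log n})$, so $\min_j|\psi_j|\ge n^{-1/4}$ with high probability. Also, $\|v_j\|\le1/(\lambda\sqrt p)$ and $v_j$ is independent of $x_j$, so $\mathbb E(p\,x_j^\top v_j)^4=O(1)$. Dividing by $\psi_j$ yields
$$\sum_j(p\,x_j^\top v)^4=O_P(n).\tag{17}$$

For small fixed $t>0$, let $\beta_t$ be the fit with parameters $(\lambda-c_1t,-c_2t)$. Evaluate the gradient of its objective at $\hat\beta+tpv$. By (13), the terms linear in $t$ cancel up to $o_P(\sqrt p)$. By (17), the rest has norm $t^2O_P(\sqrt p)$. Strong convexity gives
$$\|\beta_t-\hat\beta-tpv\|\le\big(o_P(1)+t^2O_P(1)\big)\sqrt p,$$
where the $O_P(1)$ term does not depend on $t$.

Let $\Phi(\beta)$ be any of $p^{-1}\sum_jg_{\bar\kappa}(x_j^\top\beta)$, $\theta^\top\beta/p$ and $\|\beta\|^2/(2p)$. On the relevant ball, with high probability, its gradient is $O(p^{-1/2})$ and its Hessian is $O(1/p)$. Therefore
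$$p\,\nabla\Phi(\hat\beta)^\top v=\frac{\Phi(\beta_t)-\Phi(\hat\beta)}t+o_P(1)+t\,O_P(1).$$
Let $n\to\infty$ using Lemma C.1, and then let $t\to0$. This proves the first two limits.

Put $\chi_n=\operatorname{tr}(G^{-2})/p$. By (4), (6) and Lemma B.1(b),
$$p\,x_j^\top Mx_j=\frac{\|G_{/j}^{-1}x_j\|^2}{(1+\kappa_jd_j)^2}=\frac{\chi_n}{(1+\kappa d_j)^2}+\tilde O(n^{-1/2}).$$
The identity $\kappa=\lambda\chi_n+\sum_jd_jx_j^\top Mx_j$ now shows that $\chi_n$ converges to a constant $\chi>0$. Since $\sum_j|x_j^\top v|=O_P(1)$,
$$pB=-\frac12\sum_j\phi'''(x_j^\top\hat\beta)(x_j^\top v)(p\,x_j^\top Mx_j)\to-\frac{\chi D}2.$$
Finally, $p\nabla^2F(\hat\beta)$ has norm at most $1/4$, and it acts as $(c_1+o_P(1))I$ on the orthogonal complement of $\theta$ and $\hat\beta$. Hence $pA\to\chi c_1/2$. ∎

**Lemma C.3.** *The product $D\,J\,(c_1-D)$ is nonzero for all sufficiently large $\lambda$.*

*Proof.* As $\lambda\to\infty$, (14) gives
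$$\lambda\bar\kappa\to1,\qquad \lambda\bar a\to\gamma\,\mathbb EV/2,\qquad \lambda\bar\sigma\to\sqrt\gamma/2.$$
So $\lambda U\to U_0:=(\gamma(\mathbb EV)V+\sqrt\gamma Z+1)/2$, with domination by $C(1+|V|+|Z|)$. Also $c_1\to1/4$ and $c_2\to c_*>0$.

With high probability, $\|\hat\beta\|\le C\sqrt p/\lambda$ and $\|G^{-1}-I/\lambda\|\le C/\lambda^2$, with $C$ independent of $\lambda$. By (13), after enlarging $C$,
$$\|pv+c_2\theta/\lambda\|\le C\sqrt p/\lambda^2 .$$
We also have $|g_k'(u)|\le C|u|$, $\|\zeta\|\le C\sqrt p/\lambda^2$ and $\zeta^\top\theta=p\,\sigma(\hat\beta)^2$. Cauchy–Schwarz and Lemmas C.1 and C.2 give
$$D=-\frac{\gamma c_2}\lambda\,\mathbb E[g_{\bar\kappa}'(U)V]+O(\lambda^{-3}),\qquad J=-\frac{c_2\bar\sigma^2}\lambda+O(\lambda^{-4}).$$
Since $\phi'''(u)=-u/8+O(u^3)$,
$$\lambda^2D\to\frac{\gamma c_*}8\,\mathbb E[U_0V]=\frac{c_*\gamma(\gamma+1)\,\mathbb EV}{16}>0,\qquad \lambda^3J\to-\frac{c_*\gamma}4,\qquad c_1-D\to\frac14 .$$
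∎

Let $\Lambda$ be the zero set of $DJ(c_1-D)$. By analyticity and Lemma C.3, it has the property stated in Theorem 3.1. For $\lambda\notin\Lambda$, each of $\bar B$, $\bar A+\bar B$ and $J$ is nonzero.

### C.2 Proof of Part 1

Let $\Delta=\mathcal I_i^{\rm True}-\mathcal I_i^{\rm New}$, and condition on the training set $\mathcal D$. The conditional mean of $\Delta$ is its value for $m=\infty$, so
$$p\,\mathbb E[\Delta\mid\mathcal D]=\bar B\psi_i^2+o_P(1).$$
By (15), $1/|\psi_i|=O_P(1)$.

Since $\phi$ is 1-Lipschitz, $\mathbb E[\Delta^2\mid\mathcal D]\le\|\delta_i-\eta_i\|^2/p$. This is $O_P(n^{-2})$ by (9), because
$$\|s_i\|^2\le C\|X\|^2\sum_{j\ne i}(x_j^\top K_ix_i)^4=O_P(1/n).$$

Thus, for large $n$ and with probability at least $1/2$, we have $\mathbb E[|\Delta|\mid\mathcal D]\ge c/n$ and $\mathbb E[\Delta^2\mid\mathcal D]\le C/n^2$. The constants do not depend on $m$. The Paley–Zygmund inequality for $|\Delta|$ completes the proof. ∎

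### C.3 Proof of Parts 2 and 3

Part 3 follows from Part 4 of Theorem 2.1 once we show that
$$1/|\mathcal I_i^{\rm True}|=O_P(\sqrt{nN}).\tag{18}$$
By passing to subsequences, it suffices to prove (18) in the two cases of Part 2.

**Case $m/n\to0$.** The matrix of test features is a Gaussian matrix with some rows negated. Its smallest singular value therefore tends to 1 (Lemma D.1).

Since $\mathbb E_0(x^\top\hat\beta_{/i})^2=O_P(1)$, at least half of the test margins are bounded by an $O_P(1)$ quantity. At these points $|\phi'|$ is bounded away from zero in probability. Hence $1/\|\nabla F(\hat\beta_{/i})\|=O_P(\sqrt m)$. As $\|K_i^{-1}\|=O_P(1)$, also $1/\|v_i\|=O_P(\sqrt m)$.

Given $v_i\neq0$, the variable $\sqrt p\,x_i^\top v_i/\|v_i\|$ has density at most 1. Now (12) and $A,B=O_P(1/n)$ give (18).

By Part 3 of Theorem 2.1, the errors of $\mathcal I_i^{\rm New}$ and $\mathcal I_i^{\rm Res}$ are $O_P(1/n)+\tilde O(\varepsilon_n)=o_P(1/\sqrt{nm})$. So both ratios tend to 1.

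**Case $\liminf m/n>0$.** Given $\mathcal D$, the variances of $pA$ and $pB$ are $O_P(1/m)$. Their limits are therefore still $\bar A$ and $\bar B$. Put
$$\omega=x_i^\top\hat\beta_{/i},\qquad Y=p\,x_i^\top v_i,\qquad \psi(\omega)=\phi'(\operatorname{prox}_{\bar\kappa}(\omega))<0.$$

We claim that, with high probability, the Gram matrix of $\hat\beta_{/i}/\sqrt p$ and $\sqrt p\,v_i$ has eigenvalues in a fixed interval $[c,C]$ with $c>0$. The first vector has squared norm tending to $\bar a^2+\bar\sigma^2>0$. The second is bounded by Lemma D.1, since $\|\nabla F\|\le\|\mathbb E_0xx^\top\|^{1/2}$.

To bound the angle between them, define $\zeta_i$ as $\zeta$ with $\hat\beta_{/i}$ in place of $\hat\beta$. It is orthogonal to $\hat\beta_{/i}$ and has norm $O(\sqrt p)$. Given $\mathcal D$, the variable $\zeta_i^\top v_i$ has variance $O(1/m)$. Its conditional mean tends to $J\ne0$, by Lemma C.2 applied to the $n-1$ retained points. So $\sqrt p\,v_i$ stays a positive distance from the span of $\hat\beta_{/i}$, which proves the claim.

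Condition on all data except $z_i$. If $x_i$ were $\mathcal N(0,I/p)$, then $(\omega,Y)$ would be Gaussian with this Gram matrix as covariance. The true density ratio is at most 2. It is at least $2\operatorname{sig}(-\rho t)$ outside the event $\{x_i^\top\theta<-t\}$, whose Gaussian probability tends to zero as $t\to\infty$. Consequently $(\omega,Y)$ is tight, has a bounded conditional density, and falls in any fixed disc with probability bounded away from zero.

By (12), (15) and Part 3 of Theorem 2.1, up to $o_P(1)$,
$$\begin{aligned}
p\,\mathcal I_i^{\rm True}&=\psi(\omega)\big[Y-(\bar A+\bar B)\psi(\omega)\big],\\
p\,\mathcal I_i^{\rm New}&=\psi(\omega)\big[Y-(\bar A+2\bar B)\psi(\omega)\big],\\
p\,\mathcal I_i^{\rm Res}&=\psi(\omega)\big[Y-2(\bar A+\bar B)\psi(\omega)\big].
\end{aligned}$$
Tightness and the bounded density give (18).

Since $\bar B\ne0$, the first two expressions have opposite signs and are bounded away from zero on a small disc around
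$$(\omega,Y)=\big(0,\ (\bar A+\tfrac32\bar B)\psi(0)\big).$$
Since $\bar A+\bar B\neq0$, the same holds for the first and third expressions around $\big(0,\tfrac32(\bar A+\bar B)\psi(0)\big)$. Each disc has probability bounded away from zero, which proves the sign statements. ∎

## Appendix D. Auxiliary Lemmata

**Lemma D.1** (Vershynin, 2012, Remark 5.40 and Corollary 5.35). *For $l$ independent vectors satisfying the first bound in B1,*
$$\Big\|\frac1l\sum_{j\le l}x_jx_j^\top\Big\|\le C\Big(\frac1p+\frac1l\Big)$$
*with probability at least $1-2e^{-p}$. If $l=o(p)$, the smallest singular value of an $l\times p$ matrix with independent $\mathcal N(0,1/p)$ entries tends to 1 in probability.*

**Lemma D.2** (derivatives of the test loss). *Assume A4, B1 and B2. For each $i$, let $\mathcal C_i$ be the convex hull of a bounded number of vectors of norm $\tilde O(\sqrt n)$. Suppose these vectors, and the vectors $u_1,u_2,u_3$ (also indexed by $i$), depend on the training data only. Uniformly over $\beta\in\mathcal C_i$:*

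*(a) $\nabla^kF(\beta)[u_1,\dots,u_k]\lesssim n^{-k/2}\prod_{l\le k}\|u_l\|$ for $k=1,2,3$.*

*(b) $\|\nabla F(\beta)\|+\|\nabla^2F(\beta)\|_F\lesssim N^{-1/2}$.*

*(c) For every matrix $Q$, the function $\operatorname{tr}(\nabla^2F(\beta)Q)$ is $\tilde O(\|Q\|)$. Its derivative in the direction $u_1$ is $\tilde O(n^{-1/2}\|u_1\|\|Q\|)$.*

*Proof.* Write $|\cdot|_t$ for the $L^t$ norm under $\mathbb E_0$. For $u$ depending on the training data only, B1 gives
$$\mathbb E\big[\,|x^\top u|_t^t\mid\mathcal D\,\big]\le\big(C\sqrt{t/p}\,\|u\|\big)^t .$$
Take $t=3\log n$, and apply Markov's inequality and a union bound over $i$. This gives $|x^\top u|_{t'}\lesssim n^{-1/2}\|u\|$ for every fixed $t'$.

By the second bound in B1 with $Q=I$, and Markov's inequality, each fixed moment of $\|x\|$ under $\mathbb E_0$ is $\tilde O(1)$. By B2, $\mathbb E_0|y|^{4\alpha}\lesssim1$.

On $\mathcal C_i$, the first three derivatives of the loss are bounded by
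$$E_i=C\Big(1+|y|^\alpha+\sum_{\beta'}|x^\top\beta'|^\alpha\Big),$$
where the sum runs over the vertices of $\mathcal C_i$. The preceding bounds give $|E_i|_4\lesssim1$. Hölder's inequality now proves (a) and (c).

For (b), let $S=\mathbb E_0xx^\top$. Then $\|S\|\lesssim1/N$, by Lemma D.1 for finite $m$ and directly for $m=\infty$. Cauchy–Schwarz gives $\|\nabla F(\beta)\|\le\|S\|^{1/2}|E_i|_2$. With primes denoting an independent copy under $\mathbb E_0$, the inequality $2E_iE_i'\le E_i^2+E_i'^2$ gives
$$\|\nabla^2F(\beta)\|_F^2\le\mathbb E_0\mathbb E_0'\big[E_iE_i'(x^\top x')^2\big]\le\mathbb E_0\big[E_i^2\,x^\top Sx\big]\lesssim1/N .$$
∎

**Lemma D.3** (analyticity). *In the notation of Appendix C, let $g$ be continuous with polynomial growth. Then $\mathbb E\,g(V,\operatorname{prox}_k(aV+\sigma Z))$ is real-analytic in $(a,\sigma,k)$ for $\sigma>0$ and $k\ge0$. The function $g$ may also depend holomorphically on further parameters, with a locally uniform growth bound.*

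*Proof.* After a change of variables, the expectation equals
$$\mathbb E_V\int g(V,u)\,\frac{1+k\phi''(u)}{\sqrt{2\pi}\,\sigma}\,e^{-W^2/(2\sigma^2)}\,du,\qquad W=u+k\phi'(u)-aV .$$
Let the parameters range over a complex neighborhood of radius $\tau$ around a real point, at which $W=W_0$. Then $|W-W_0|\le\tau(1+|V|)$. For small $\tau$,
$$\operatorname{Re}(W^2/\sigma^2)\ge cW_0^2-C\tau^2(1+V^2).$$
Since $\phi'$ and $\phi''$ are bounded and $V$ has Gaussian tails, the integrand has an integrable majorant on this neighborhood. The integral is therefore holomorphic there. ∎
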